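# Kernel Bilevel Optimization with Vanishing Regularization: Uniform Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel bilevel optimization (KBO) tunes an outer parameter through a learning problem posed in a reproducing kernel Hilbert space. El Khoury, Pauwels, Vaiter and Arbel showed that the value function and its gradient can be estimated uniformly at rate $m^{-1/2}+n^{-1/2}$ from $m$ outer and $n$ inner samples. Their constant diverges as the regularization $\lambda$ tends to zero. We prove maximal inequalities for all $\lambda\ge0$, general smooth losses and every bounded kernel. They recover the known rate at fixed $\lambda$, and their constant stays bounded as $\lambda\to0$ under basic source, curvature and overlap conditions. Uniformly in $\lambda$ and up to logarithms, the minimax rate is $m^{-1/2}+n^{-1/2}$ for the value. For the gradient it is $m^{-1/2}+n^{-(1+\alpha)/4}$ when the third derivatives of the inner loss are $\alpha$-Hölder. The plug-in estimator fails to attain these rates, so we construct a new one.

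## 1 Introduction

Hyperparameter selection and instrumental variable regression both choose a parameter whose quality is measured through a fitted prediction function. Functional bilevel optimization [2] treats that function as the inner variable. When it ranges over a reproducing kernel Hilbert space (RKHS) $\mathcal H$, the problem is
$$
\min_\omega\ \mathcal F(\omega):=L_{out}(\omega,h^\star_\omega)\quad\text{s.t.}\quad h^\star_\omega\in\arg\min_{h\in\mathcal H}L_{in}(\omega,h).\tag{KBO}
$$

The main theorem of [1] bounds the uniform errors of the plug-in estimators of $\mathcal F$ and $\nabla\mathcal F$ by $C_\lambda(m^{-1/2}+n^{-1/2})$, where $\lambda>0$ is the inner ridge parameter. In its explicit form, $n^{-1/2}$ is multiplied by $\lambda^{-5/4}$ for the value and by $\lambda^{-13/4}$ for the gradient. The gradient bound is therefore vacuous once $\lambda\le n^{-2/13}$. Guarantees as $\lambda\to0$, and minimax rates for the unregularized problem, are left open there. Later work [3, 4] treats $\lambda=0$ when both losses are squared errors.

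**Contributions.** We address both questions for general losses, when the inner solution and its Jacobian remain bounded in $\mathcal H$.

- Theorem 4.1 gives maximal inequalities whose constant does not involve $\lambda$. It needs no eigenvalue decay, no regularity of the adjoint function, and no correct specification of the inner model.
- Theorem 4.2 gives a polynomial-time estimator with the exact rate $m^{-1/2}+n^{-1/2}$ for well-specified unregularized problems.
- Theorem 4.3 gives minimax lower bounds. Under the $C^3$ assumption of [1], the parametric rate survives the limit $\lambda\to0$ for the value, up to a logarithm, but not for the gradient. One more derivative restores it, and no smaller Hölder exponent does.

**Organization of the paper.** Section 2 presents the problem and Section 3 the estimator. Section 4 states the bounds, outlines the main proof and treats gradient methods. The remaining proofs are in the appendices.

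## 2 Kernel bilevel optimization

### 2.1 Problem formulation

Let $K$ be the kernel of $\mathcal H$ on a Borel set $\mathcal X\subset\mathbb R^p$, and write $K_x=K(x,\cdot)$. Let $\mathbb P,\mathbb Q$ be distributions of $z=(x,y)\in\mathcal X\times\mathcal Y$, with expectations written $\mathbb P[\cdot]$ and $\mathbb Q[\cdot]$. The objectives are
$$
L_{out}(\omega,h)=\mathbb Q[\ell_{out}(\omega,h(x),y)],\qquad L_{in}(\omega,h)=\mathbb P[\ell_{in}(\omega,h(x),y)]+\tfrac\lambda2\|h\|^2 .
$$
We observe $n\ge3$ draws from $\mathbb P$ and $m\ge1$ draws from $\mathbb Q$, all independent. The set $\Omega\subset\mathbb R^d$ is compact, and $\lambda\in[0,1]$.

**Assumptions.** The first five are those of [1], with separability made explicit.

- **(A)** $K$ is measurable and $\mathcal H$ is separable.
- **(B)** $K(x,x)\le1$ for all $x$.
- **(C)** $\mathcal Y$ is a compact subset of a Euclidean space.
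- **(D)** Both losses are $C^3$ in $(\omega,v)$. They and these derivatives are continuous in $(\omega,v,y)$.
- **(E)** $\ell_{in}$ is convex in $v$.

The bounds $K(x,x)\le1$ and $\lambda\le1$ are normalizations, since dividing $K$ and $\lambda$ by the same number leaves (KBO) unchanged.

The next three conditions define the quantities that replace $\lambda$ in our constants. Let $\Omega'$ be the closed 1-neighborhood of the convex hull of $\Omega$, and let $\mathcal K=\Omega'\times[-R-1,R+1]\times\mathcal Y$.

- **(F)** (Size $R\ge1$.) Minimizers $h^\star_\omega$ exist and are differentiable in $\omega$ near $\Omega$, as elements of $\mathcal H$. On $\Omega$, $\|h^\star_\omega\|\le R$ and $\|\partial_\omega h^\star_\omega\|_{\mathcal H^d}\le R$.
- **(G)** (Curvature $\mu\in(0,1]$.) $\partial_v^2\ell_{in}+\lambda\ge\mu$ on $\mathcal K$.
- **(H)** (Overlap $\chi$.) $(\mathbb Q|a|)^2\le\chi^2(\mathbb P[a^2]+\lambda\|a\|^2)$ for all $a\in\mathcal H$.

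Finally, let $M\ge1$ bound the Euclidean norms of both losses and of their derivatives up to order three on $\mathcal K$. Let $\alpha\in[0,1]$ be such that the third derivatives of $\ell_{in}$ are $\alpha$-Hölder in $(\omega,v)$ on $\mathcal K$, with constant $M$. The choice $\alpha=0$ is always available. Unless stated otherwise, $C$ denotes a constant that depends only on $d,\operatorname{diam}\Omega,R,\mu,\chi,M$.

**Proposition 2.1.** *Assume (A)–(E).*

1. *If $\lambda>0$, then (F)–(H) hold, with constants independent of $\mathbb P$ and $\mathbb Q$.*
2. *Suppose that $\partial_v^2\ell_{in}>0$ everywhere, that $d\mathbb Q_X/d\mathbb P_X\in L^2(\mathbb P_X)$, and that (F) holds at $\lambda=0$. Then (F)–(H) hold with the same $R,\mu,\chi$ for all $\lambda\in[0,1]$.*

### 2.2 Examples

**Instrumental variable regression.** Here $\ell_{in}=\frac12(v-f_\omega(t))^2$, and both levels share the law of the instrument $x$. Part 2 applies as soon as $\omega\mapsto\mathbb E[f_\omega(t)\mid x]$ is $C^1$ into $\mathcal H$. No regularity of the outcome regression is required.

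**Reweighting under distribution shift.** Take a logistic inner loss with positive group weights that depend smoothly on $\omega$. Part 2 applies if the covariate shift has finite $\chi^2$-divergence and the best predictor in $\mathcal H$ is $C^1$ in $\omega$. This predictor may differ from the Bayes predictor.

### 2.3 Implicit differentiation as a system of equations

We put $\mathcal F$ and each coordinate of $\nabla\mathcal F$ in a common form, with a target $\theta$ and an unknown $\xi_\omega\in\mathcal B$.

For $\theta=\mathcal F$, let $\mathcal B$ be the ball of radius $R$ in $\mathcal H$. Set $\xi_\omega=h^\star_\omega$, $t=v$, $\psi=\partial_v\ell_{in}$ and $f=\ell_{out}$.

For $\theta=\partial_{\omega_l}\mathcal F$, put $\varepsilon=\mu/(2M(1+R))$. Let $\mathcal B\subset\mathcal H\times\mathcal H^d$ be the product of the balls of radii $R$ and $\varepsilon R$. Set $\xi_\omega=(h^\star_\omega,\varepsilon\partial_\omega h^\star_\omega)$, $t=(v,w)\in\mathbb R^{1+d}$, and
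$$
\psi(\omega,t,y)=\big(\partial_v\ell_{in},\ \varepsilon\partial_\omega\partial_v\ell_{in}+w\,\partial_v^2\ell_{in}\big),\qquad f(\omega,t,y)=\partial_{\omega_l}\ell_{out}+\varepsilon^{-1}w_l\,\partial_v\ell_{out}.
$$

Write $\psi_{\omega,p}(z)=\psi(\omega,p(x),y)$, and likewise for $f$. The inner optimality condition, its derivative in $\omega$, and the chain rule give, in both cases,
$$
\mathbb P[\psi_{\omega,\xi_\omega}K_x]+\lambda\xi_\omega=0,\qquad \theta(\omega)=\mathbb Q[f_{\omega,\xi_\omega}].\tag{1}
$$
Differentiation under the expectations is justified by [1, Propositions B.1 and B.2].

## 3 Finite-sample approximation of (KBO)

### 3.1 Limits of the plug-in estimator

The estimator $\widehat{\mathcal F}$ of [1] replaces $\mathbb P$ and $\mathbb Q$ by empirical measures. Its error grows as $\lambda$ decreases, even when $R,\mu,\chi$ are fixed.

**Proposition 3.1.** *There are a kernel and losses satisfying (A)–(E) with the following property. For each $\lambda\in[1/n,1]$, some $\mathbb P,\mathbb Q$ satisfy (F)–(H) with $R=\mu=\chi=1$, while $\widehat{\mathcal F}(0)$ and $\nabla\widehat{\mathcal F}(0)$ both have expected error at least $1/(16\lambda n)$.*

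**Relation to bilevel least squares.** The orthogonal hypergradient of [3] attains $n^{-1/2}$ for squared losses. It uses entropy and approximation conditions on three regression functions, including the outcome regression. The rates of [4], also for squared losses, are those of nonparametric regression. We allow general losses and distribution shift, and assume neither an entropy bound nor regularity of the outcome regression. Those papers also cover inner solutions outside the hypothesis space, which we do not.

**Relation to functional estimation.** For linear functionals of a regression function, balancing weights give parametric rates without a smooth Riesz representer [5, 6]; see also [7]. Inverting an operator by a series evaluated on fresh data underlies higher-order influence functions [8, 9], recent debiasing of smooth functionals [10], and the golfing scheme [11]. We use both ideas. The additional difficulty is that (1) is nonlinear. Linearizing at a pilot estimate leaves a remainder of the form $\mathbb P[|a|\,|\text{pilot error}|^2]$, where the adjoint $a$ is controlled only in $L^2$. We avoid this remainder by using secants between all pairs of candidates. Such pairwise comparisons are in the spirit of $\rho$-estimation [12].

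### 3.2 A secant estimator

**Smoothing.** For the value, set $\tilde\psi=\psi$, $\Lambda=1$ and $\beta=0$.

For the gradient, put $s=n^{-1/4}$ if $n^{-(1+\alpha)/4}\le(\lambda n)^{-1/2}$, and $s=n^{-1/2}$ otherwise. We use the convention $1/0=\infty$. Fix a smooth even probability density supported in the unit ball of $\mathbb R^{d+1}$, and convolve $\ell_{in}$ in $(\omega,v)$ with its rescaling to radius $s$. Define $\tilde\psi$ as $\psi$ for this smoothed loss, and set $\Lambda=s^{\alpha-1}$ and $\beta=s^{1+\alpha}$.

**Lemma 3.2.** *There is $L\ge1$, depending only on $d,R,\mu,M$, such that the following holds for $\omega$ in the convex hull of $\Omega$, $|v|\le R$ and $|w|\le\varepsilon R$.*

1. *The maps $\tilde\psi,\partial_t\tilde\psi,f,\partial_tf$ are bounded by $L$, and $|\tilde\psi-\psi|\le L\beta$.*
2. *In $(\omega,t)$, the maps $\tilde\psi,f,\partial_tf$ are $L$-Lipschitz, and $\partial_t\tilde\psi$ is $L\Lambda$-Lipschitz.*
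3. *$c^\top(\partial_t\tilde\psi)c\ge(\mu/4-\lambda/2)|c|^2$ for every vector $c$.*

**Blocks.** Set
$$
\eta=\frac{\mu}{108L^2},\quad \rho=\Big(1-\frac{\eta\mu}{12}\Big)^{1/2},\quad B=\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil,\quad \tau_b=\max\Big\{\lambda,\frac1m,\frac{320\,b^2\log n}{n}\Big\}.
$$
If $320(B+1)^2\log n>n$, which forces $n\le C$, the estimator is $0$. Otherwise, take disjoint blocks of the inner sample, of sizes $n_0=\lfloor n/2\rfloor$ and $n_b=\lfloor n/(4b^2)\rfloor$ for $1\le b\le B$.

Let $\mathbb P_b$ be the empirical measure of block $b$, and $\widehat{\mathbb Q}$ that of the outer sample. Define $\Sigma_b=\mathbb P_b[K_x\otimes K_x]$ and $V_b=\Sigma_0+\tau_b$. These operators act coordinatewise on vector-valued functions.

**Adjoint functions.** For $u=(\omega,p,q)\in U:=\Omega\times\mathcal B\times\mathcal B$, let $J_u(z)$ and $g_u(z)$ be the averages of $\partial_t\tilde\psi(\omega,t,y)$ and $\partial_tf(\omega,t,y)$ over the segment $t\in[q(x),p(x)]$. Put
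$$
H_{b,u}a=\mathbb P_b[J_u^\top a(x)K_x]+\tau_ba,
$$
and define recursively
$$
r_1^u=\widehat{\mathbb Q}[g_uK_x],\qquad a_b^u=-\eta V_b^{-1}r_b^u,\qquad r_{b+1}^u=r_b^u+H_{b,u}a_b^u.\tag{2}
$$
The function $a_b^u$ does not depend on block $b$.

**Estimator.** Define
$$
\Theta(\omega,p,q)=\widehat{\mathbb Q}[f_{\omega,p}]+\sum_{b=1}^B\Big(\mathbb P_b[a_b^u\cdot\tilde\psi_{\omega,p}]+\lambda\langle a_b^u,p\rangle\Big).
$$
Let $\tilde\theta(\omega)$ be $\inf_{p\in\mathcal B}\sup_{q\in\mathcal B}\Theta(\omega,p,q)$, clipped to $[-L,L]$. The $d+1$ targets yield estimators $\widetilde{\mathcal F}$ of $\mathcal F$ and $\widetilde G$ of $\nabla\mathcal F$.

**Proposition 3.3 (Error decomposition).** *We have $\sup_\Omega|\tilde\theta-\theta|\le E_1+E_2$, where*
$$
E_1=\sup_{\omega,q}|\Theta(\omega,\xi_\omega,q)-\theta(\omega)|,\qquad E_2=4R\sup_{u\in U}\Big(\|r^u_{B+1}\|+\sum_{b=1}^B(\tau_b-\lambda)\|a_b^u\|\Big).
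$$

*Proof.* The secants satisfy $\tilde\psi_{\omega,p}-\tilde\psi_{\omega,q}=J_u(p-q)(x)$ and $f_{\omega,p}-f_{\omega,q}=g_u\cdot(p-q)(x)$. They are symmetric in $(p,q)$, and hence so is $a_b^u$. Summing (2) gives the exact identity
$$
\Theta(\omega,p,q)-\Theta(\omega,q,p)=\Big\langle r^u_{B+1}-\sum_b(\tau_b-\lambda)a_b^u,\ p-q\Big\rangle .
$$
Its absolute value is at most $E_2$. Taking $p=\xi_\omega$ shows that $\inf\sup\Theta\le\theta+E_1$. Taking $q=\xi_\omega$ shows that
$$
\inf_p\sup_q\Theta\ge\inf_p\Theta(\omega,\xi_\omega,p)-E_2\ge\theta-E_1-E_2 .
$$
Clipping cannot increase the error, because $|\theta|\le L$. ∎

## 4 Generalization bounds for (KBO)

### 4.1 Maximal inequalities

**Theorem 4.1 (Maximal inequalities, uniformly in $\lambda$).** *Assume (A)–(H) and let $\lambda\in[0,1]$. Set $\zeta=1$ if $\lambda\ge(\log n)^2/n$, and $\zeta=\sqrt{\log n}$ otherwise. Then*
$$
\mathbb E\sup_{\omega\in\Omega}|\widetilde{\mathcal F}(\omega)-\mathcal F(\omega)|\le C\Big(\frac1{\sqrt m}+\frac\zeta{\sqrt n}\Big),
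$$
$$
\mathbb E\sup_{\omega\in\Omega}\|\widetilde G(\omega)-\nabla\mathcal F(\omega)\|\le C\epsilon_{n,m},\qquad \epsilon_{n,m}:=\frac1{\sqrt m}+\frac\zeta{\sqrt n}+\min\Big\{n^{-\frac{1+\alpha}4},\frac1{\sqrt{\lambda n}}\Big\}.
$$
*The constant $C$ depends only on $d,\operatorname{diam}\Omega,R,\mu,\chi,M$.*

**Role of $\lambda$.** For fixed $\lambda>0$, Proposition 2.1(1) and the choice $\alpha=0$ recover both rates of [1, Theorem 4.1] under its own assumptions. In the setting of Proposition 2.1(2), a single constant serves all $\lambda\in[0,1]$. If also $\alpha=1$, both errors are at most $C(m^{-1/2}+n^{-1/2})$ down to $\lambda=(\log n)^2/n$. Going all the way to $\lambda=0$ costs at most a factor $\sqrt{\log n}$.

For well-specified problems, a second construction removes this factor and is computationally efficient.

**Theorem 4.2 (Well-specified unregularized problems).** *Let $\lambda=0$ and assume (A)–(F). Suppose also that:*

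- *$\partial_v^2\ell_{in}>0$, and the third derivatives of $\ell_{in}$ are locally Lipschitz in $(\omega,v)$, uniformly in $y$;*
- *$d\mathbb Q_X/d\mathbb P_X\le D$;*
- *$\omega\mapsto(h^\star_\omega,\partial_\omega h^\star_\omega)$ is Lipschitz from $\Omega$ to $\mathcal H^{d+1}$;*
- *$\mathbb E_{\mathbb P}[\partial_v\ell_{in}(\omega,h^\star_\omega(x),y)\mid x]=0$ for $\omega$ near $\Omega$.*

*Then the estimators of $\mathcal F$ and $\nabla\mathcal F$ in Appendix D have expected uniform error at most $C(m^{-1/2}+n^{-1/2})$. Here $C$ depends only on $\Omega$, the losses, $R$, $D$ and the Lipschitz constant in the third condition.*

The last condition is automatic when $\mathcal H$ is dense in $L^2(\mathbb P_X)$. For a cube $\Omega$ of fixed dimension, evaluating these estimators at one $\omega$ takes one pass over the data. It uses $O(n^2\log n)$ arithmetic operations and evaluations of the kernel and loss derivatives.

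### 4.2 Minimax lower bounds

**Theorem 4.3.** *For every $\alpha\in[0,1]$ there are a kernel and losses satisfying (A)–(E), with $\Omega=[-1,1]$ and Hölder exponent $\alpha$, and constants $c,n_*>0$, such that the following holds. For all $\lambda\in[0,1]$, $n\ge n_*$, $m\ge1$ and every estimator $T$,*
$$
\sup_{\mathbb P,\mathbb Q}\mathbb E|T-\mathcal F(0)|\ge c\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big),
$$
$$
\sup_{\mathbb P,\mathbb Q}\mathbb E|T-\nabla\mathcal F(0)|\ge c\Big(\frac1{\sqrt m}+\frac1{\sqrt n}+\frac{\min\{n^{-1/4},(\lambda n)^{-1/2}\}^{1+\alpha}}{(\log n)^4}\Big).
$$
*The suprema are over distributions satisfying (F)–(H) with $R=2$, $\mu=3/4$ and $\chi=1$.*

Thus the value bound is optimal up to the factor $\zeta$, and so is the gradient bound when $\alpha=1$. The gradient bound is optimal up to logarithms for every $\lambda$ when $\alpha=0$. The same holds for every $\alpha$ when $\lambda\le n^{-1/2}$, which includes the unregularized problem.

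### 4.3 General proof strategy for Theorem 4.1

**Step 1: contraction.** On an event that involves only the covariates, recursion (2) contracts by a factor $\rho$, simultaneously for all $u$. This controls $E_2$.

**Step 2: complexity of the adjoint functions.** The index set $U$ is infinite-dimensional, and the recursion has order $\log n$ layers. Maurer's chain rule [13] controls Gaussian widths under composition, but loses a constant factor at each use. We apply it to groups of layers long enough for the contraction to absorb that factor. The widths then decay geometrically.

**Step 3: empirical processes.** By (1), the $b$-th term of $\Theta(\omega,\xi_\omega,q)$ is conditionally centered, up to the smoothing error. Step 2 bounds its supremum, and summing over $b$ controls $E_1$.

### 4.4 Application to bilevel gradient methods

Let $\Omega$ be convex, with projection $\Pi$. Define the gradient mapping $\mathcal G_\gamma(\omega)=\gamma^{-1}(\omega-\Pi(\omega-\gamma\nabla\mathcal F(\omega)))$.

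**Corollary 4.4.** *Assume (A)–(H). There is $\bar\gamma>0$, depending on the same quantities as $C$, such that for $0<\gamma\le\bar\gamma$ and $\omega_0\in\Omega$, the iterates $\omega_{i+1}=\Pi(\omega_i-\gamma\widetilde G(\omega_i))$ satisfy*
$$
\mathbb E\min_{i<T}\|\mathcal G_\gamma(\omega_i)\|\le C\big((\gamma T)^{-1/2}+\epsilon_{n,m}\big).
$$

## 5 Conclusion and perspectives

**Summary.** When the size of the inner solution, the curvature and the overlap are controlled, regularization is not needed for nearly parametric estimation of the value function. The same is true of the gradient exactly when $\alpha=1$. For smaller $\alpha$, the unregularized minimax rate in $n$ is $n^{-(1+\alpha)/4}$ up to logarithms.

**Limitations and future work.** The secant estimator solves a nonconvex min–max problem, and we have an efficient alternative only under the assumptions of Theorem 4.2. Both estimators use bounds on the problem constants, and $\widetilde G$ need not be the gradient of $\widetilde{\mathcal F}$. The dependence of $C$ on its arguments is not optimized. We leave open whether $\zeta$ is necessary, the sharp rate for $0<\alpha<1$ and $\lambda>n^{-1/2}$, and the case of inner solutions outside $\mathcal H$.

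# Appendices

**Roadmap.** Appendix A proves the preliminary results, and Appendix B collects probabilistic tools. Appendices C and D prove the upper bounds, and Appendix E the lower bounds.

**Notations.** For a bounded subset $T$ of a finite-dimensional Hilbert space, set $\operatorname{rad}T=\sup_{e\in T}\|e\|$ and $\mathcal W(T)=\mathbb E\sup_{e\in T}|\langle g,e\rangle|$, where $g$ is standard Gaussian. All vectors in (2) lie in the finite-dimensional span of the sampled kernel sections. For fixed data they are Lipschitz in $u$, as is $\Theta$. Extrema may therefore be taken over countable dense sets and are measurable.

## A Preliminary results

**Proof of Proposition 2.1.** For part 1, (F) follows from [1, Propositions B.4, D.1 and D.2]. Conditions (G) and (H) hold with $\mu=\lambda$ and $\chi=\lambda^{-1/2}$, because $|a(x)|\le\|a\|$.

For part 2, (H) follows from Cauchy–Schwarz. Condition (G) follows from compactness once $R$ is bounded independently of $\lambda$. Fix $\omega\in\Omega$ and $\lambda>0$. Let $h^\lambda,h^0$ be the solutions at $\lambda$ and at $0$, and let $R_0$ be the constant of (F) at $0$. Comparing objective values gives $\|h^\lambda\|\le\|h^0\|\le R_0$.

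Let $\mu_0>0$ be the minimum of $\partial_v^2\ell_{in}$ on $\Omega\times[-R_0,R_0]\times\mathcal Y$. Subtract the two optimality conditions and test against $\delta=h^\lambda-h^0$. This gives
$$
\mu_0\mathbb P[\delta^2]\le-\lambda\langle h^\lambda,\delta\rangle\le2\lambda R_0^2 .
$$
Now subtract the differentiated conditions and test against $e=\partial_{\omega_l}h^\lambda-\partial_{\omega_l}h^0$. The second derivatives of $\ell_{in}$ are Lipschitz in $v$ on this set, so
$$
\mu_0\mathbb P[e^2]+\lambda\|e\|^2\le\lambda R_0\|e\|+C_1(\mathbb P[\delta^2]\,\mathbb P[e^2])^{1/2}\le\lambda R_0\|e\|+\mu_0\mathbb P[e^2]+C_2\lambda,
$$
with $C_1,C_2$ independent of $\lambda$ and $\omega$. Hence $\|e\|\le R_0+\sqrt{C_2}$. ∎

**Proof of Lemma 3.2.** Let $\tilde\ell$ be the smoothed loss. Its derivatives up to order three are bounded by $M$. The derivatives of the smoothing density integrate to zero, so the Hölder condition bounds the fourth derivatives of $\tilde\ell$ by $Cs^{\alpha-1}$. The density is even, so a first-order Taylor expansion shows that the first and second derivatives of $\tilde\ell-\ell_{in}$ are at most $Cs^{1+\alpha}$. This gives parts 1 and 2 for the gradient system. For the value system they follow directly from (D).

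For part 3, (E) and (G) give $A:=\partial_v^2\tilde\ell\ge\max\{0,\mu-\lambda\}\ge(\mu-\lambda)/2$. The matrix $\partial_t\tilde\psi$ is $A$ times the identity, plus the single off-diagonal block $\varepsilon\partial_\omega\partial_v^2\tilde\ell+w\partial_v^3\tilde\ell$. That block has norm at most $\varepsilon M(1+R)=\mu/2$, so it changes the quadratic form by at most $\mu|c|^2/4$. For the value system, the same argument applies to $\ell_{in}$ with no off-diagonal block. ∎

When $\alpha=1$, this proof also gives the lemma without smoothing, that is, with $\tilde\psi=\psi$, $\Lambda=1$ and $\beta=0$.

## B Gaussian widths and concentration

We use four known results.

**Symmetrization.** For an empirical measure $\mathbb D_k$ of $k$ independent draws $z_i$ from $\mathbb D$, and a bounded class $\Phi$,
$$
\mathbb E\sup_{\phi\in\Phi}|(\mathbb D_k-\mathbb D)[\phi]|\le\sqrt{2\pi/k}\ \mathbb E\,\mathcal W\big(\{k^{-1/2}(\phi(z_i))_{i\le k}:\phi\in\Phi\}\big).\tag{3}
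$$

**Chain rule.** Let $\mathcal A$ be a family of linear maps of norm at most $a$, with $\mathcal W(\mathcal Ae)\le W\|e\|$ for all $e$. Then, for a universal $c_0$,
$$
\mathcal W(\mathcal AT)\le c_0\big(a\,\mathcal W(T)+W\operatorname{rad}T\big).\tag{4}
$$
This is [13, Theorem 2] for the set $T\cup(-T)\cup\{0\}$ with base point $0$. The passage from finite to bounded families is by monotone convergence.

**Little Grothendieck theorem** [15, Section 5]. For a linear map $S$ from $\ell_\infty^m$ to a real Hilbert space, there is a probability vector $(\pi_j)$ such that $\|Sc\|^2\le2\|S\|^2\sum_j\pi_jc_j^2$ for all $c$.

**Operator Bernstein inequality** [14]. Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le a$. Suppose that $\sum_i\mathbb EX_i^2$ has norm at most $\sigma^2$ and trace at most $\sigma^2r$, with $r\ge1$. Then, for $t\ge\sigma+a/3$,
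$$
\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le14\,r\exp\Big(-\frac{t^2}{2\sigma^2+2at/3}\Big).\tag{5}
$$

For points $x_i$ and a probability vector $(\pi_i)$, define a pseudometric on $U$ by
$$
\Delta_\pi(u,u')^2=|\omega-\omega'|^2+\sum_i\pi_i\big(|p(x_i)-p'(x_i)|^2+|q(x_i)-q'(x_i)|^2\big).
$$

**Lemma B.1.** *If $\|e_u\|\le A$ and $\|e_u-e_{u'}\|\le A\Delta_\pi(u,u')$ on $U$, then $\mathcal W(\{e_u\})\le CA$.*

*Proof.* With independent standard Gaussian vectors $g_0,g_i,g_i'$, the pseudometric $\Delta_\pi$ is the canonical metric of
$$
X_u=g_0\cdot\omega+\Big\langle p,\sum_i\sqrt{\pi_i}\,g_iK_{x_i}\Big\rangle+\Big\langle q,\sum_i\sqrt{\pi_i}\,g_i'K_{x_i}\Big\rangle .
$$
Cauchy–Schwarz and (B) give $\mathbb E\sup X_u\le\sqrt d\operatorname{diam}\Omega+4R\sqrt{d+1}$. The Sudakov–Fernique inequality gives $\mathbb E\sup\langle g,e_u\rangle\le A\,\mathbb E\sup X_u$. Finally, $\mathcal W(\{e_u\})\le A+2\,\mathbb E\sup\langle g,e_u\rangle$. ∎

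Suppose that $\phi$ is bounded by $C$ and is $C$-Lipschitz in its first three arguments. Then (3) and Lemma B.1, with uniform weights, give
$$
\mathbb E\sup_{u\in U}\big|(\mathbb D_k-\mathbb D)[\phi(\omega,p(x),q(x),y)]\big|\le C/\sqrt k.\tag{6}
$$

## C Generalization properties

### C.1 Proof of Theorem 4.1

Fix one target $\theta$. If the estimator was set to $0$, then $n\le C$ and there is nothing to prove. Otherwise $1/n\le\tau_b\le1$ for $1\le b\le B+1$, and $n_b\ge n/(8b^2)$ for $1\le b\le B$.

**The good event.** Let $\Sigma=\mathbb P[K_x\otimes K_x]$. For $1\le b\le B$, let $\mathcal E_b$ be the event
$$
\tfrac12(\Sigma+\tau_b)\preceq\Sigma_b+\tau_b\preceq\tfrac32(\Sigma+\tau_b).
$$
Define $\mathcal E_0$ in the same way, using $\Sigma_0$ and $\tau_1$. On $\mathcal E_0$, the comparison for $\Sigma_0$ holds with every $\tau_b$, since $\tau_b\ge\tau_1$.

Apply (5) to the centered versions of $n_b^{-1}\phi_i\otimes\phi_i$, where $\phi_i=(\Sigma+\tau_b)^{-1/2}K_{x_i}$. We may take $a=\sigma^2=1/(n_b\tau_b)$, $r=1/\tau_b\le n$ and $t=1/2$. Since $n_b\tau_b\ge40\log n$,
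$$
\Pr(\mathcal E_b^c)\le14n\,e^{-3n_b\tau_b/28}\le14n^{-3}.
$$
The same bound holds for $b=0$. Put $\mathcal E_{<b}=\bigcap_{j<b}\mathcal E_j$ and $\mathcal E=\mathcal E_{<B+1}$. Because of clipping, $\mathcal E^c$ contributes at most $C/n$ to the expected error.

**Step 1: contraction.** On $\mathcal E_0\cap\mathcal E_b$ we have $V_b/3\preceq\Sigma_b+\tau_b\preceq3V_b$. By Lemma 3.2, together with $\mathbb P_b|a|^2\le\|a\|^2$ and $\tau_b\ge\lambda$,
$$
\langle a,H_{b,u}a\rangle\ge\tfrac\mu4\mathbb P_b|a|^2+(\tau_b-\tfrac\lambda2)\|a\|^2\ge\tfrac\mu4\langle a,(\Sigma_b+\tau_b)a\rangle .
$$
Hence $G_{b,u}=V_b^{-1/2}H_{b,u}V_b^{-1/2}$ satisfies $\langle e,G_{b,u}e\rangle\ge\mu\|e\|^2/12$. Cauchy–Schwarz gives $\|G_{b,u}\|\le3L$. It follows that
$$
\|I-\eta G_{b,u}\|^2\le1-\eta\mu/6+9\eta^2L^2=\rho^2 .
$$

Put $\bar r_b^u=V_b^{-1/2}r_b^u$ and $T_b=\{\bar r_b^u:u\in U\}$. Then
$$
a_b^u=-\eta V_b^{-1/2}\bar r_b^u,\qquad \bar r_{b+1}^u=A_{b,u}\bar r_b^u,\qquad A_{b,u}:=V_{b+1}^{-1/2}V_b^{1/2}(I-\eta G_{b,u}).
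$$
Since $V_{b+1}\succeq V_b$, we have $\|A_{b,u}\|\le\rho$.

**Step 2: widths.** Let
$$
Y=\sqrt2\,\chi+\sqrt m\sup_{a\in\mathcal H,\ \|a\|\le1}(\widehat{\mathbb Q}-\mathbb Q)|a| .
$$
By (6), $\mathbb EY\le C$. We claim that, on $\mathcal E_{<b}$,
$$
\operatorname{rad}T_b\le CY\rho^b,\qquad \mathcal W(T_b)\le C\Lambda Y\rho^{b/2}.\tag{7}
$$

*The first set.* Let $e\in\mathcal H$ be a unit vector and $a=V_1^{-1/2}e$. On $\mathcal E_0$ we have $\mathbb P[a^2]+\lambda\|a\|^2\le2$ and $\|a\|\le\sqrt m$. So (H) gives $\widehat{\mathbb Q}|a|\le Y$. By duality, the map $c\mapsto V_1^{-1/2}\widehat{\mathbb Q}[cK_x]$ has norm at most $Y$ from $\ell_\infty^m$ to $\mathcal H$.

Take the weights $\pi$ given by the little Grothendieck theorem for this map, and apply its inequality to each coordinate of $g_u$ and $g_u-g_{u'}$. We get $\|\bar r_1^u\|\le CY$ and $\|\bar r_1^u-\bar r_1^{u'}\|\le CY\Delta_\pi(u,u')$. Lemma B.1 gives $\mathcal W(T_1)\le CY$. The radius bound in (7) now follows from Step 1.

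*One layer.* Work on $\mathcal E_0\cap\mathcal E_j$. Fix a unit vector $e$ and set $a=V_j^{-1/2}e$, so that $\mathbb P_j|a|^2\le3$. By duality, $\|V_j^{-1/2}\mathbb P_j[cK_x]\|^2\le3\mathbb P_j|c|^2$ for every vector-valued $c$. Therefore
$$
\|(A_{j,u}-A_{j,u'})e\|^2\le3\eta^2\,\mathbb P_j\big[\|J_u-J_{u'}\|^2|a|^2\big]\le C\Lambda^2\Delta_\pi(u,u')^2,
$$
where now $\pi_i$ is proportional to $|a(x_i)|^2$ on block $j$. If $a$ vanishes on the block, any weights will do. By Lemma B.1, the family $\mathcal A_j=\{A_{j,u}:u\in U\}$ satisfies $\mathcal W(\mathcal A_je)\le C\Lambda\|e\|$ for all $e$.

*Groups of layers.* Choose $k\ge1$, depending only on $\rho$, such that $c_0\rho^k\le\rho^{k/2}$. Let $\mathcal A$ be a product of at most $k$ consecutive families $\mathcal A_j$. At most $k$ applications of (4) give $\mathcal W(\mathcal Ae)\le C\Lambda\|e\|$. The dependence on $\Lambda$ stays linear, because $\Lambda$ enters only through the additive term in (4). In the same way, $\mathcal W(T_j)\le C\Lambda Y$ for $j\le\min\{k,b\}$.

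For $j+k\le b$, apply (4) once to $\mathcal A_{j+k-1}\cdots\mathcal A_j$, whose members have norm at most $\rho^k$:
$$
\mathcal W(T_{j+k})\le\rho^{k/2}\mathcal W(T_j)+C\Lambda Y\rho^j .
$$
Thus $\rho^{-j/2}\mathcal W(T_j)$ increases by at most $C\Lambda Y\rho^{j/2}$ when $j$ increases by $k$. These increments are summable, which proves (7).

**Bound on $E_2$.** On $\mathcal E$, (7) gives $\|r^u_{B+1}\|\le CY\rho^B\le CY/n$ and $\|a_b^u\|\le CY\rho^b\tau_b^{-1/2}$. Hence
$$
(\tau_b-\lambda)\|a_b^u\|\le CY\rho^b\Big(\frac1{\sqrt m}+b\sqrt{\frac{\log n}n}\ \mathbf 1\{320b^2\log n>\lambda n\}\Big).
$$
If $\lambda\ge(\log n)^2/n$, the indicator forces $\sqrt{\log n}\le\sqrt{320}\,b$. In all cases, the second term in parentheses is therefore at most $Cb^2\zeta/\sqrt n$. Summing over $b$,
$$
\mathbb E[E_2\mathbf 1_{\mathcal E}]\le C(m^{-1/2}+\zeta n^{-1/2}).\tag{8}
$$

**Step 3: bound on $E_1$.** For $u=(\omega,\xi_\omega,q)$, equation (1) gives
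$$
\Theta(u)-\theta(\omega)=(\widehat{\mathbb Q}-\mathbb Q)[f_{\omega,\xi_\omega}]+\sum_b\mathbb P\big[a_b^u\cdot(\tilde\psi-\psi)_{\omega,\xi_\omega}\big]+\sum_b(\mathbb P_b-\mathbb P)\big[a_b^u\cdot\tilde\psi_{\omega,\xi_\omega}\big].
$$
By (6), the first term has expected supremum at most $C/\sqrt m$. On $\mathcal E$ we have $\mathbb P|a_b^u|^2\le2\eta^2\|\bar r_b^u\|^2$, so the first sum is at most $CY\beta$ in absolute value.

It remains to bound $N_b=\sup_{u\in U}|(\mathbb P_b-\mathbb P)[a_b^u\cdot\tilde\psi_{\omega,p}]|$. Let $\mathbb E_b$ denote expectation conditional on the outer sample and on blocks $0,\dots,b-1$. Under this conditioning, $T_b$ and all the $a_b^u$ are fixed. Work on $\mathcal E_{<b}$.

Consider the family $\mathcal D$ of linear maps
$$
e\mapsto n_b^{-1/2}\big((V_b^{-1/2}e)(x_i)\cdot\tilde\psi_{\omega,p}(z_i)\big)_{i\in\text{block }b},\qquad(\omega,p)\in\Omega\times\mathcal B .
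$$
Put $\sigma_b^2=\|V_b^{-1/2}\Sigma_bV_b^{-1/2}\|$. Each map has norm at most $L\sigma_b$. Lemma B.1, with $\pi_i$ proportional to $|(V_b^{-1/2}e)(x_i)|^2$, gives $\mathcal W(\mathcal De)\le C\sigma_b\|e\|$.

We have $\sigma_b^2\le3$ on $\mathcal E_b$, and $\sigma_b^2\le n$ always. So $\mathbb E_b\sigma_b\le C$, and (3), (4) and (7) give
$$
\mathbb E_bN_b\le Cn_b^{-1/2}\,\mathbb E_b\mathcal W(\mathcal DT_b)\le Cn_b^{-1/2}\Lambda Y\rho^{b/2}.
$$

For $\lambda>0$ there is a second bound. The set $\mathcal B$ contains the ball of radius $\varepsilon R$. Applying (6) to $q(x)\cdot\tilde\psi_{\omega,p}$ therefore gives
$$
\mathbb E\sup_{\omega,p}\|(\mathbb P_b-\mathbb P)[\tilde\psi_{\omega,p}K_x]\|\le Cn_b^{-1/2}.
$$
Since $\|a_b^u\|\le CY\rho^b\lambda^{-1/2}$, it follows that $\mathbb E_bN_b\le Cn_b^{-1/2}\lambda^{-1/2}Y\rho^b$.

Now use $\mathcal E\subset\mathcal E_{<b}$ and $n_b^{-1/2}\le Cb/\sqrt n$, and sum over $b$:
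$$
\mathbb E[E_1\mathbf 1_{\mathcal E}]\le C\big(m^{-1/2}+\beta+\min\{\Lambda,\lambda^{-1/2}\}\,n^{-1/2}\big).\tag{9}
$$

**Conclusion.** For the value, $\Lambda=1$ and $\beta=0$. For the gradient with $s=n^{-1/4}$, we have $\beta=\Lambda n^{-1/2}=n^{-(1+\alpha)/4}$. For the gradient with $s=n^{-1/2}$, we have $\beta\le n^{-1/2}$, and the last term of (9) is at most $(\lambda n)^{-1/2}$. The theorem follows from Proposition 3.3, (8) and (9), after summing over the coordinates of the gradient. ∎

### C.2 Proof of Corollary 4.4

We first show that $\nabla\mathcal F$ is $C$-Lipschitz on $\Omega$. By (F) and convexity of $\Omega$, $\|h^\star_\omega-h^\star_{\omega'}\|\le R|\omega-\omega'|$. Subtract the differentiated optimality conditions at $\omega$ and $\omega'$, and test against $e=\partial_{\omega_l}h^\star_\omega-\partial_{\omega_l}h^\star_{\omega'}$. By (E) and (G),
$$
\tfrac\mu2\big(\mathbb P[e^2]+\lambda\|e\|^2\big)\le C|\omega-\omega'|\,(\mathbb P[e^2])^{1/2}.
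$$
Then (H) gives $\mathbb Q|e|\le C|\omega-\omega'|$, and the claim follows from (1).

Let $1/\bar\gamma$ be this Lipschitz bound. Put $\Delta=\sup_\Omega\|\widetilde G-\nabla\mathcal F\|$ and $d_i=(\omega_i-\omega_{i+1})/\gamma$. The projection inequality gives $\widetilde G(\omega_i)\cdot d_i\ge|d_i|^2$. The usual descent argument, as in [3], then yields
$$
\mathcal F(\omega_{i+1})\le\mathcal F(\omega_i)-\tfrac\gamma2|d_i|^2+\gamma\Delta|d_i|\le\mathcal F(\omega_i)-\tfrac\gamma4|d_i|^2+\gamma\Delta^2 .
$$
Hence $\min_{i<T}|d_i|^2\le8M/(\gamma T)+4\Delta^2$. Since $\|\mathcal G_\gamma(\omega_i)-d_i\|\le\Delta$, Theorem 4.1 concludes the proof. ∎

## D A one-pass estimator: proof of Theorem 4.2

We correct a stochastic gradient pilot with sequentially chosen weights. The weight rule is an instance of approachability and defensive forecasting [16, 17]. Predictable debiasing weights appear in [18]. The following lemma is a variant of an inequality of Pinelis [19].

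**Lemma D.1.** *Consider $\mathcal N$ adapted Hilbert-valued processes. Suppose each has $S_0=0$, $\|S_i-S_{i-1}\|\le c$ and $\mathbb E_{i-1}\langle S_{i-1},S_i-S_{i-1}\rangle\le0$. Then $\mathbb E\max\|S_N\|\le c\sqrt{2N\log(2\mathcal N)}$.*

*Proof.* Put $r=\|S_{i-1}\|$. We have $\|S_i\|^2\le r^2+2rc\tau+c^2$, for some $\tau\in[-1,1]$ with $\mathbb E_{i-1}\tau\le0$. For $t>0$, the function $x\mapsto\cosh(t\sqrt x)$ is convex and increasing. Therefore
$$
\cosh(t\|S_i\|)\le\cosh(tr)\cosh(tc)+\tau\sinh(tr)\sinh(tc).
$$
Iterating gives $\mathbb E\cosh(t\|S_N\|)\le e^{Nt^2c^2/2}$. By Jensen's inequality, $t\,\mathbb E\max\|S_N\|\le\log(2\mathcal N)+Nt^2c^2/2$. Optimize over $t$. ∎

**Discretization.** Put $N=\min\{\lfloor n/2\rfloor,m\}$ and $k_*=\lceil\log_2N\rceil$. Use disjoint inner samples $(z_i)$ and $(z_i')$ and an outer sample $(\tilde z_i)$, each of size $N$.

Enclose $\Omega$ in a cube, and choose a point of $\Omega$ in each dyadic subcube that meets it. Let $\omega_k$ be the point chosen in the level-$k$ subcube containing $\omega$. Write $\xi_k=\xi_{\omega_k}$, $\psi_k(p)=\psi_{\omega_k,p}$ and $f_k(p)=f_{\omega_k,p}$. Objects with index $k=-1$ are zero. Every level-$k$ object below takes at most $2^{kd}$ values as $\omega$ varies.

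By the Lipschitz assumption, we may enlarge $R$ so that $\xi_k-\xi_{k-1}\in2^{-k-1}\mathcal B$ for all $k\ge0$. Choose $\mu,M,\varepsilon$ for this $R$. Lemma 3.2 then holds without smoothing, with $\Lambda=1$. Moreover,
$$
\mathbb E_{\mathbb P}[\psi_k(\xi_k)\mid x]=0.\tag{10}
$$
The first coordinate of (10) is assumed. The others follow by differentiating $\mathbb P[\phi(x)\partial_v\ell_{in}(\omega,h^\star_\omega(x),y)]=0$ in $\omega$, for bounded measurable $\phi$.

**Pilot.** Set $e_{k,0}=0$ and $p_{k,i}=\sum_{l\le k}e_{l,i}$, and iterate
$$
d_{k,i}=[\psi_k(p_{k,i-1})-\psi_{k-1}(p_{k-1,i-1})](z_i)K_{x_i},\qquad e_{k,i}=\Pi_{2^{-k-1}\mathcal B}\big(e_{k,i-1}-N^{-1/2}d_{k,i}\big).
$$
Then $p_{k,i}\in\mathcal B$ and $\|d_{k,i}\|\le C2^{-k}$. The pilot is $p_k=N^{-1}\sum_{i=0}^{N-1}p_{k,i}$.

Put $\delta_{k,i}=p_{k,i}-\xi_k$ and $\Delta_{k,i}=\delta_{k,i}-\delta_{k-1,i}=e_{k,i}-(\xi_k-\xi_{k-1})$. Projections are nonexpansive, so expanding $\|\Delta_{k,i}\|^2$ and telescoping gives
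$$
\sum_{i=1}^N\langle d_{k,i},\Delta_{k,i-1}\rangle\le C4^{-k}\sqrt N .
$$

We now bound the conditional mean of a summand from below, dropping the time index. The point $\xi_k+\delta_{k-1}$ lies in $\mathcal B$. By Lemma 3.2(3), the difference $\psi_k(\xi_k+\delta_k)-\psi_k(\xi_k+\delta_{k-1})$ contributes at least $\frac\mu4\mathbb P|\Delta_k|^2$. By (10), the remaining difference may be replaced by
$$
[\psi_k(\xi_k+\delta_{k-1})-\psi_k(\xi_k)]-[\psi_{k-1}(\xi_{k-1}+\delta_{k-1})-\psi_{k-1}(\xi_{k-1})].
$$
Its norm is at most $C2^{-k}|\delta_{k-1}(x)|$, because $\partial_t\psi$ is Lipschitz.

Write $\|\delta_k\|_*^2=N^{-1}\sum_{i=0}^{N-1}\mathbb P|\delta_{k,i}|^2$, and likewise for $\Delta_k$. The centered summands are bounded by $C4^{-k}$. Applying Lemma D.1 to them gives, for all $\omega$,
$$
\tfrac\mu4\|\Delta_k\|_*^2\le C2^{-k}\|\Delta_k\|_*\|\delta_{k-1}\|_*+Z_k,\qquad \mathbb EZ_k\le C4^{-k}\sqrt{(k+1)/N},
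$$
where $Z_k\ge0$ does not depend on $\omega$. Hence $\|\delta_k\|_*\le(1+C2^{-k})\|\delta_{k-1}\|_*+C\sqrt{Z_k}$, and so $\|\delta_{k_*}\|_*\le C\sum_k\sqrt{Z_k}$. The inequalities of Jensen and Minkowski yield
$$
\mathbb E\sup_\omega\mathbb P|p_{k_*}-\xi_{k_*}|^2\le C/\sqrt N.\tag{11}
$$

**Weights.** Condition on the pilot. Let $g_k$ and $J_k$ be $\partial_tf$ and $\partial_t\psi$ evaluated at $(\omega_k,p_k(x),y)$. Their differences between levels $k$ and $k-1$ are bounded by a deterministic $L_k=C2^{-k}$. Define
$$
c_k=\frac{4L_k}\mu\Big(D+\sum_{l<k}c_l\Big).
$$
Since $D+\sum_{l\le k}c_l=D\prod_{l\le k}(1+4L_l/\mu)$, we have $c_k\le C2^{-k}$. Starting from $S_{k,0}=0$, and with $0/0=0$, set
$$
\gamma_{k,i}=\gamma_{k-1,i}-c_k\frac{S_{k,i-1}(x_i')}{|S_{k,i-1}(x_i')|},\qquad A_{k,i}=g_k(\tilde z_i)K_{\tilde x_i}+J_k(z_i')^\top\gamma_{k,i}K_{x_i'},
$$
and $S_{k,i}=S_{k,i-1}+A_{k,i}-A_{k-1,i}$.

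The increments of $S_{k,\cdot}$ are at most $C2^{-k}$. By the density bound and Lemma 3.2(3),
$$
\mathbb E_{i-1}\langle S_{k,i-1},S_{k,i}-S_{k,i-1}\rangle\le\Big(L_kD+L_k\sum_{l<k}c_l-\frac{\mu c_k}4\Big)\mathbb P|S_{k,i-1}|=0 .
$$
Since $\sum_iA_{k_*,i}=\sum_kS_{k,N}$, Lemma D.1 gives
$$
\mathbb E\sup_\omega\Big\|\sum_iA_{k_*,i}\Big\|\le C\sum_k2^{-k}\sqrt{N(k+1)}\le C\sqrt N.\tag{12}
$$

**Estimator and error.** The estimator is
$$
\bar\theta(\omega)=\frac1N\sum_{i=1}^N\big[f_{k_*}(p_{k_*})(\tilde z_i)+\gamma_{k_*,i}\cdot\psi_{k_*}(p_{k_*})(z_i')\big].
$$
Define
$$
X_{k,i}=f_k(\xi_k)(\tilde z_i)-\theta(\omega_k)+\gamma_{k,i}\cdot\psi_k(\xi_k)(z_i'),\qquad Y_{k,i}=|(p_k-\xi_k)(\tilde x_i)|^2+|(p_k-\xi_k)(x_i')|^2 .
$$
A Taylor expansion at the pilot gives
$$
|\bar\theta(\omega)-\theta(\omega_{k_*})|\le\frac CN\Big(\Big|\sum_iX_{k_*,i}\Big|+\Big\|\sum_iA_{k_*,i}\Big\|+\sum_iY_{k_*,i}\Big).
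$$

The weight $\gamma_{k,i}$ depends only on the past and on $x_i'$. By (10), the $X_{k,i}$ are therefore martingale differences in $i$. Both $X_{k,i}-X_{k-1,i}$ and $Y_{k,i}-Y_{k-1,i}$ are bounded by $C2^{-k}$. Apply Lemma D.1 level by level, as in (12). The sum of the $X_{k_*,i}$ and the centered sum of the $Y_{k_*,i}$ then have expected absolute suprema at most $C\sqrt N$.

Given the pilot, the mean of $Y_{k_*,i}$ is at most $(1+D)\mathbb P|p_{k_*}-\xi_{k_*}|^2$, which (11) controls. Finally, $|\theta(\omega)-\theta(\omega_{k_*})|\le C/N$. With (12), this gives $\mathbb E\sup_\Omega|\bar\theta-\theta|\le C/\sqrt N\le C(m^{-1/2}+n^{-1/2})$. ∎

For one $\omega$, there are $O(N\log N)$ updates, each involving $O(N)$ kernel sections. This gives the cost stated after the theorem.

## E Lower bounds

Take $\mathcal X=\{1,2,\dots\}$ and $K(x,x')=\mathbf 1\{x=x'\}$, so that $\mathcal H=\ell^2$. Take $\mathcal Y=\{-1,1\}$ and $\Omega=[-1,1]$. Under both $\mathbb P$ and $\mathbb Q$, let $x$ be uniform on $\{1,\dots,N\}$. Then (H) holds with $\chi=1$. Write $\nu_x=\mathbb E_{\mathbb P}[y\mid x]$, and let $n_x$ count the inner observations at $x$. Inner solutions are set to zero for $x>N$.

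### E.1 Proof of Proposition 3.1

Take $\ell_{in}=\frac12(v-y)^2$, $\ell_{out}=(1+\omega)v^2$, $N=\lfloor1/\lambda\rfloor$ and $\nu=0$. Then $h^\star_\omega=0$ and $\mathcal F=0$. The empirical inner solution is $\hat h(x)=\sum_{i:x_i=x}y_i/(n_x+\lambda n)$, and $\widehat{\mathcal F}(0)=\nabla\widehat{\mathcal F}(0)=\widehat{\mathbb Q}[\hat h^2]$.

Put $r=n/N\in[\lambda n,2\lambda n]$ and let $Z\sim\mathrm{Bin}(n-1,1/N)$. By Jensen's inequality,
$$
\mathbb E\,\widehat{\mathbb Q}[\hat h^2]=\mathbb E\frac{n_x}{(n_x+\lambda n)^2}=r\,\mathbb E\frac1{(1+Z+\lambda n)^2}\ge\frac r{(1+r+\lambda n)^2}\ge\frac1{16\lambda n}.\qquad∎
$$

### E.2 Proof of Theorem 4.3

**The instance.** Take $\ell_{out}=(1+\omega)(v+y)$ and $\ell_{in}=\frac12(v-y)^2+W(\omega,v)$, where
$$
W(\omega,v)=\frac14\sum_{j\ge1}j^{-2}\,2^{-j(3+\alpha)}\sin(2^j\omega)\cos(2^jv).
$$
The series of third derivatives converge uniformly. Their $j$-th terms have $\alpha$-Hölder seminorm $O(j^{-2})$, so $\ell_{in}$ has the required regularity. Also,
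$$
|\partial_v^2W|\le\tfrac14,\qquad \partial_vW(\omega,0)=0,\qquad |\partial_\omega\partial_vW|\le|v|/2 .
$$
In particular, (E) and (G) hold with $\mu=3/4$.

Suppose $\lambda N\le1$, and put $\sigma=1+\lambda N\in[1,2]$. The value $v=h^\star_\omega(x)$ solves $\sigma v+\partial_vW(\omega,v)=\nu_x$. Therefore $|h^\star_\omega(x)|\le\frac43|\nu_x|$ and $|\partial_\omega h^\star_\omega(x)|\le|\nu_x|$. So (F) holds with $R=2$ whenever $\|\nu\|_2\le1$. At $\omega=0$,
$$
\mathcal F(0)=\mathbb Q[y]+\frac1{\sigma N}\sum_x\nu_x,\qquad \nabla\mathcal F(0)=\mathcal F(0)+\frac1{\sigma N}\sum_x\varphi(\nu_x/\sigma),
$$
where $\varphi(v)=\frac14\sum_jj^{-2}2^{-j(1+\alpha)}\sin(2^jv)$ satisfies $|\varphi'|\le1/2$.

**Parametric terms.** Take $N=1$. Both targets have slope $1$ in $\mathbb Q[y]$ and slope at least $1/4$ in $\nu_1$. Compare first $\mathbb Q[y]=\pm1/(4\sqrt m)$, and then $\nu_1=\pm1/(4\sqrt n)$. In each comparison, the Kullback–Leibler divergence between the laws of the data is at most $3/16$. Le Cam's two-point inequality gives the lower bounds $c/\sqrt m$ and $c/\sqrt n$.

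**Nonparametric term.** We use priors with matching moments, following the method of [20]. Take $\mathbb Q[y\mid x]=0$ and $N=\lfloor\min\{\sqrt n,1/\lambda\}\rfloor$. Let $k\ge3$ be the least odd integer with $k\ge\log n$. Let $j_0$ be the least integer such that $\delta=\pi2^{-j_0}$ satisfies $k\delta\le\sqrt{N/n}$. Then $1\le j_0\le C\log n$ and $\delta\ge\sqrt{N/n}/(2k)$.

Under prior $0$, draw independently $\nu_x=\sigma\delta(l_x-k/2)$, where $l_x$ is $\mathrm{Bin}(k,1/2)$ conditioned to be even. Under prior $1$, condition it to be odd. In both cases $\nu_x^2\le N/n$, so $\|\nu\|_2\le1$.

The two expectations of a function $\phi(l_x)$ differ by $2^{1-k}\sum_l(-1)^l\binom kl\phi(l)$. This vanishes for polynomials of degree less than $k$. For $\phi(l)=\sin(\tau(l-k/2))$ it equals $\pm2\sin^k(\tau/2)$, with a sign that depends only on $k$. For $\tau=2^j\delta$, the number $\sin(\tau/2)$ is nonnegative for all $j$ and equals $1$ at $j=j_0$. The prior means of $\nabla\mathcal F(0)$ therefore differ by
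$$
\Gamma\ge\frac1{2\sigma}\,j_0^{-2}\,2^{-j_0(1+\alpha)}\ge c\,\frac{(N/n)^{(1+\alpha)/2}}{(\log n)^4}.
$$

We now compare the two mixture laws of the data. Given the covariates, the labels in different cells are independent. In cell $x$, their density with respect to the uniform law is $\sum_S\mathbb E[\nu_x^{|S|}]\prod_{i\in S}y_i$, where $S$ ranges over subsets of the observations in that cell. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{l\ge k}\binom{n_x}l(N/n)^l$.

Since $\mathbb E\binom{n_x}l\le(n/N)^l/l!$, this bound has mean at most $8/k!$. Summing over the cells, the total variation distance between the mixtures is at most $N\sqrt{2/k!}$. For large $n$ this is at most $n^{-2}$.

We may clip $T$ to $[-2,2]$, which contains the target. Comparing the expectations of $T$ under the two mixtures gives
$$
\Gamma\le2\sup_{\mathbb P,\mathbb Q}\mathbb E|T-\nabla\mathcal F(0)|+4n^{-2}.
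$$
As $\Gamma\ge c/(n\log^4n)$, the supremum is at least $\Gamma/4$ for $n\ge n_*$. Finally, $N/n\ge\frac12\min\{n^{-1/2},(\lambda n)^{-1}\}$. The largest of the three lower bounds is at least their average, which proves the theorem. ∎
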